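# Sharp Guarantees on Circuit Certificates of Robustness to Structural Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a decision rule to causal interventions can be bounded by one pass through a compiled arithmetic circuit, and it is attractive to reuse that circuit for interventions which change the causal graph. We ask which such interventions a given circuit certifies, and how far its output can fall short for the others. The ordering constraints of Wang, Lyle and Kwiatkowska turn out to be neither necessary nor, contrary to their main theorem, sufficient. We determine the exact correction factor of every circuit, prove that deciding whether it equals 1 is coNP-complete, and identify its worst case with a hat-guessing game on a digraph read off the circuit. We then give a single-pass algorithm which needs no ordering constraints, and characterize the exponents for which it is valid. On a family of networks with five intervenable variables the new algorithm is exact, while the original algorithm loses an unbounded factor on every sound circuit.

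## 1 Introduction

A deployed decision rule may face agents who change both how they behave and what information they act on. Wang, Lyle and Kwiatkowska [2021], henceforth WLK, model such changes as *structural interventions* on a causal Bayesian network. They bound the worst-case probability of an error by compiling the network into an arithmetic circuit and maximizing, instead of adding, at the nodes of intervenable variables. Compilation is expensive and evaluation is cheap, so they propose reusing a circuit for every intervention set whose ordering constraints it satisfies.

This raises a question about the circuit itself: against which changes to the causal graph does its output certify robustness, and what does it guarantee against the rest? The ordering constraints examine one intervenable variable at a time. We find that several variables can cooperate to defeat them, so that a certificate of arbitrarily small error probability is issued for a rule which can be made to err always.

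Our contributions are as follows. First, we characterize the exact factor by which a circuit can under-report, and settle the complexity of deciding whether it can under-report at all. Second, we give a sharp and efficiently checkable replacement for the ordering constraints, and show that circuits violating the constraints can give exponentially better valid bounds. Finally, we develop a single-pass algorithm which applies however the circuit is ordered, and prove that it can outperform the original algorithm on every sound circuit, of any size.

### Related Work

Maximizing in a compiled circuit was used to bound MAP probabilities by Huang et al. [2006]. The closest work to ours, after WLK, is that of Wijk et al. [2022]. They extend the pass to credal networks, identify its output with the value of a network enriched along one topological order, and search over orders to improve it. Similar information relaxations are used for limited memory influence diagrams [Lauritzen and Nilsson, 2001; Khaled et al., 2013]. Our counterexamples do not affect these results, and Theorem 6 gives an unbounded improvement over the best order.

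Guessing games on digraphs are due to Riis [2007], and we use known facts about them [Christofides and Markström, 2011; Baber et al., 2014]. For circuits without summation nodes, our soundness criterion is essentially the local orthogonality condition of Fritz et al. [2013]. The gadget in Theorem 4 is the "guess your neighbour's input" game of Almeida et al. [2010].

Power sums appear in the Hölder bounds of Liu and Ihler [2011]. Passing from counting or entropy inequalities to norm inequalities is also an established idea [Friedgut, 2004; Abo Khamis et al., 2024]. Theorem 5 carries out such a passage for arbitrary circuits, with shared nodes and branch-dependent variable orders.

## 2 Background and Notation

### Interventional Robustness

Let $\mathcal N$ be a causal Bayesian network over finite-valued variables $\mathbf V$, with parameters $\theta_{v|\mathbf u}$. A decision rule, if present, is a deterministic node $\hat Y$ without parameters. Fix intervenable variables $\mathbf W=\{W_1,\dots,W_k\}$, with domain sizes $\mathbf q=(q_1,\dots,q_k)$, and evidence $\mathbf e$.

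A *context function* $C$ gives each $W\in\mathbf W$ a new parent set $C(W)$, keeping the graph acyclic. An intervention chooses new mechanisms for $\mathbf W$ with these parents. The intervention set is *parametric* if every $C(W)$ is the original parent set. We write $\mathrm{IntRob}$ for the largest probability of $\mathbf e$ under an intervention.

By multilinearity it suffices to consider deterministic mechanisms $f=(f_W)$. An instantiation *obeys* $f$ if each $W$ equals $f_W$ applied to its context. Then

$$\mathrm{IntRob}=\max_f\sum_{\mathbf v\text{ obeys }f}\mathbb 1[\mathbf v\models\mathbf e]\prod_{V\notin\mathbf W}\theta_{v|\mathbf u},\tag{1}$$

where only instantiations consistent with the decision rule are included.

### Arithmetic Circuits

A circuit $\mathcal{AC}$ is a rooted DAG of $+$-nodes and $\times$-nodes whose leaves are indicators $\lambda_v$ and parameters. The *scope* of a node is the set of variables with an indicator at or below it. We assume the usual properties of compiled circuits:

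- The root has scope $\mathbf V$. The children of a $\times$-node have disjoint scopes, and those of a $+$-node have equal scopes.
- Each $+$-node $t$ has at least two children and is labelled by a variable $\mathrm{split}(t)$ in its scope. No indicator of that variable occurs under two different children.

A $+$-node labelled $V$ is a *$V$-node*. It is an *intervened node* if $V\in\mathbf W$, and a *chance node* otherwise. Expanding $+$-nodes into chains of binary nodes affects none of our results.

A *subcircuit* rooted at $t$ descends from $t$ through one child of each visited $+$-node and all children of each visited $\times$-node. It visits each $+$-node at most once, and gives one value to each variable in the scope of $t$. It is *complete* if $t$ is the root. Distinct complete subcircuits give distinct instantiations, since they differ on the label of a node where they first diverge.

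The circuit *represents* $\mathcal N$ if its complete subcircuits correspond to the instantiations consistent with the decision rule, and the leaves of each multiply to the corresponding term $\prod\lambda_v\theta_{v|\mathbf u}$ of the network polynomial.

**Definition 1 (Ordered Circuit).** A variable *varies* at $t$ if two subcircuits rooted at $t$ give it different values. A circuit is *ordered* for $C$ if, for every $W\in\mathbf W$, no member of $C(W)$ varies at a $W$-node.

A variable which varies at a node also varies at its ancestors. The constraints of WLK forbid a node labelled by a member of $C(W)$ below a $W$-node. Every ordered circuit satisfies them, and the converse holds under their convention that each $+$-node splits a unique variable.

The algorithm of WLK sets the indicators according to $\mathbf e$ and the parameters of $\mathbf W$ to 1. It then evaluates the circuit, taking maxima at intervened nodes. We call its output $\mathrm{UB}$.

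## 3 The Circuit Soundness Problem

### 3.1 Cooperating Interventions

Theorem 2 of WLK asserts that $\mathrm{UB}\ge\mathrm{IntRob}$ for every circuit which represents the network and satisfies their constraints. This fails for structural interventions.

**Example 1.** Let $X_1,X_2,W_1,W_2$ be independent fair bits. The rule predicts $\hat Y=\mathbb 1[W_1=X_1]$, the target is $Y=\mathbb 1[W_2\ne X_2]$, and $\mathbf e=(\hat Y=1,Y=0)$ is a false positive. Represent the network by the product of two decision trees, one reading $W_1,X_1$ and the other reading $W_2,X_2,Y$. Each tree evaluates to $1/2$, so $\mathrm{UB}=1/4$.

Take $C(W_1)=\{X_2\}$ and $C(W_2)=\{X_1\}$. The new graph is acyclic and the circuit is ordered. Yet setting $W_1:=X_2$ and $W_2:=X_1$ causes a false positive whenever $X_1=X_2$, which has probability $1/2$.

**Example 2.** Let $X,W_1,W_2$ be independent and uniform on $q$ values, with $\hat Y=\mathbb 1[W_1=X]$ and $\mathbf e=(\hat Y=1)$. Multiply a tree reading $W_1,X$ by a tree reading $W_2$. This circuit is ordered for $C(W_2)=\{X\}$, $C(W_1)=\{W_2\}$, and gives $\mathrm{UB}=1/q$. Copying $X$ through $W_2$ gives $\mathrm{IntRob}=1$.

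The step which fails in WLK's proof is the exchange argument of their Appendix D (Lemma 6). Replacing one part of a subcircuit can change the context of an intervenable variable in another part.

### 3.2 Problem Definition and Complexity

Like the ordering constraints, our guarantees will depend on the structure of the circuit and not on its numerical inputs. A *weighting* $\omega$ puts a nonnegative number on each edge, and $\omega(\alpha)$ is the product of these numbers over the edges traversed by a subcircuit $\alpha$.

Let $\mathrm{UB}_\omega$ be the value of the circuit when leaves have value 1, values are multiplied by $\omega$ along edges, and intervened nodes take maxima. Let

$$\mathrm{OPT}_\omega=\max_f\sum_{\alpha\text{ complete, obeys }f}\omega(\alpha).$$

The *network weighting* moves the leaf values used by WLK onto the edges entering the leaves, and gives other edges weight 1. For it, $\mathrm{UB}_\omega=\mathrm{UB}$, and $\mathrm{OPT}_\omega=\mathrm{IntRob}$ by (1).

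**Definition 2 (Correction Factor).** The *correction factor* $\kappa(\mathcal{AC},C)$ is the least $\kappa$ such that $\mathrm{OPT}_\omega\le\kappa\,\mathrm{UB}_\omega$ for every $\omega$. The circuit is *sound* for $C$ if $\kappa=1$.

**Definition 3 (Coherence).** A set of complete subcircuits is *coherent* if any two of its members

1. choose the same child at every chance node which both visit, and
2. agree on $W$ whenever they agree on $C(W)$, for every $W\in\mathbf W$.

**Theorem 1.** *The correction factor equals the largest size of a coherent set. In particular, a circuit is sound if and only if no two distinct complete subcircuits form a coherent set.*

Intuitively, the members of a coherent set compete at maximization nodes, so the algorithm counts only one of them, whereas a single intervention collects them all. The factor is always an integer, so an unsound circuit can under-report by a factor of at least 2. Appendix A also shows that the extremal weighting is realized by a network and decision rule once its zero-weight branches are removed.

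The criterion gives a short proof of the parametric half of WLK's theorem.

**Proposition 1.** *An ordered circuit representing $\mathcal N$ is sound for a parametric intervention set.*

For structural interventions, no efficiently checkable condition captures soundness exactly unless P = NP.

**Theorem 2.** *Deciding whether a circuit is sound for a context function is coNP-complete. Hardness holds for ordered, tree-shaped circuits representing networks of binary variables. For these circuits it is also coNP-hard to decide whether $\mathrm{UB}\ge\mathrm{IntRob}$.*

## 4 Verification with Arbitrary Circuits

### 4.1 Leak Graphs

We summarize the interaction between a circuit and a context function by a digraph on $\mathbf W$.

**Definition 4 (Leak Graph).** The *leak graph* has an edge $W\to W'$ if a member of $C(W')$ varies at some $W$-node, or if $W'\ne W$ and $W'$ itself varies at some $W$-node.

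It is computable in polynomial time, by recording bottom-up the values that each variable can take at each node. A circuit is ordered exactly when its leak graph has no loops.

For a digraph $L$ on $\{1,\dots,k\}$, an *$L$-code* is a nonempty set $K\subseteq\prod_i[q_i]$ in which any two words that agree on the in-neighbours of $i$ also agree at $i$. Let $\mathrm{fix}(L;\mathbf q)$ be the largest size of an $L$-code. When all $q_i=q$, its logarithm to base $q$ is the *guessing number* of Riis [2007].

Two codewords which agree on a feedback vertex set agree everywhere, by induction along a topological order of the remaining vertices. In particular, $\mathrm{fix}(L;\mathbf q)=1$ for acyclic $L$.

**Definition 5 (Hat Network).** The *hat network* $\mathcal H(L,\mathbf q)$ has independent uniform roots $W_i,X_i\in[q_i]$ and binary children $Y_i=\mathbb 1[W_i=X_i]$. The evidence is $Y_1=\dots=Y_k=1$, and $C(W_i)=\{X_j:j\to i\text{ in }L\}$. Its *product circuit* multiplies $k$ decision trees, the $i$-th reading $W_i,X_i,Y_i$. One-valued variables need no $+$-nodes.

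**Theorem 3.** *If the leak graph of a circuit is contained in $L$, then $\kappa\le\mathrm{fix}(L;\mathbf q)$. This is sharp for every $L$ and $\mathbf q$: the product circuit of $\mathcal H(L,\mathbf q)$ has leak graph contained in $L$, and*

$$\mathrm{IntRob}=\mathrm{fix}(L;\mathbf q)\cdot\mathrm{UB}.$$

Consequently, the worst correction factor of an ordered circuit with $k$ intervenable $q$-valued variables is exactly $q^{k-1}$. Any $k-1$ vertices of a loopless digraph form a feedback vertex set, and the words summing to zero modulo $q$ are a code for the complete loopless digraph.

### 4.2 Orderings

Theorem 3 shows how to repair the ordering constraints: one should exclude all cycles from the leak graph, and not only loops. Say that a circuit *follows a global order* if there is a linear order on $\mathbf V$ in which each $C(W)$ precedes $W$, and only $V$ and later variables vary at any $V$-node.

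**Corollary 1.** *A circuit with an acyclic leak graph is sound. This includes every circuit which follows a global order.*

Indeed, every edge of the leak graph then points forward in the order. WLK compile their experimental circuits from a single elimination ordering chosen for the context function, so our examples do not contradict their reported numbers. The danger lies in reusing a circuit after checking only the pairwise constraints.

Ordering is also not necessary for soundness, and insisting on it can be costly.

**Theorem 4.** *For every $m$ there is a network of binary variables, $3m$ of them intervenable, for which a sound circuit of size $O(m)$ gives $\mathrm{UB}=\mathrm{IntRob}$, while every ordered circuit representing the network gives $\mathrm{UB}\ge 2^m\,\mathrm{IntRob}$.*

### 4.3 Upper Bounds via Power Sums

When the leak graph has cycles, multiplying $\mathrm{UB}$ by $\mathrm{fix}(L;\mathbf q)$ restores validity, but charges the worst case regardless of the parameters. Algorithm 1 instead changes the operation at intervened nodes. It still makes one pass through the circuit.

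> **Algorithm 1: $\mathrm{UB}^{\mathbf a}$ (Power-Sum Bounding)**
>
> **Input:** circuit, evidence $\mathbf e$, exponents $a_1,\dots,a_k\ge0$.
>
> Set the indicators according to $\mathbf e$, and the parameters of $\mathbf W$ to 1. For each internal node $t$, children first, compute its value $u_t$ from the values $u_c$ of its children:
>
> - at a $\times$-node, $u_t=\prod_c u_c$;
> - at a chance node, $u_t=\sum_c u_c$;
> - at a $W_i$-node, $u_t=\big(\sum_c u_c^{1/a_i}\big)^{a_i}$, read as $\max_c u_c$ if $a_i=0$.
>
> **Return** the value of the root.

**Definition 6 (Admissible Exponents).** A vector $\mathbf a\ge 0$ is *admissible* for $L$ if $\mathrm{fix}(L;\mathbf r)\le\prod_i r_i^{a_i}$ for all positive integers $r_1,\dots,r_k$.

**Theorem 5.** *The following are equivalent:*

1. *$\mathbf a$ is admissible for $L$.*
2. *$\mathrm{UB}^{\mathbf a}\ge\mathrm{IntRob}$ for every network, evidence, context function and representing circuit whose leak graph is contained in $L$.*

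Thus every bound of this form for the guessing game becomes a verification algorithm. The indicator vector of any feedback vertex set is admissible, as is any convex combination of admissible vectors. Valid exponents are therefore easy to find for every circuit, including one compiled without constraints. In Example 1, the choice $\mathbf a=(\frac12,\frac12)$ takes Euclidean norms and returns the exact answer $1/2$.

Algorithm 1 can also achieve more than any recompilation. Let $\mu(L)$ be the largest size of a vertex set inducing an acyclic subgraph, and put

$$\mathrm{gn}(L)=\sup_{q\ge2}\ \log_q\mathrm{fix}(L;q,\dots,q).$$

**Theorem 6.** *Let $L$ be a loopless digraph on $k$ vertices, and consider its hat networks with all $q_i=q$.*

1. *There is an admissible $\mathbf a$, independent of $q$, for which the product circuit gives $\mathrm{UB}^{\mathbf a}=q^{\mathrm{gn}(L)-k}=q^{o(1)}\,\mathrm{IntRob}$ as $q\to\infty$.*
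2. *The least value of $\mathrm{UB}$ over representing circuits which follow a global order is $q^{-\mu(L)}$.*
3. *Every sound representing circuit, of any size, gives $\mathrm{UB}\ge q^{-\mu(L)}/k!$.*

## 5 Case Study: Collusion

An insurer assigns independent uniform audit codes $X_i\in[q]$ to five claimants. A joint fraud succeeds if each claimant submits their own code as $W_i$. No claimant can learn their own code, but they form a ring in which each may learn the codes of both neighbours. This is the hat network of the pentagon, with edges in both directions, for which $\mu=2$.

The following is known [Riis, 2007; Christofides and Markström, 2011]; Appendix G includes the short proof.

**Proposition 2.** *For the pentagon, $(\frac12,\dots,\frac12)$ is admissible, and $\mathrm{fix}(L;q,\dots,q)=q^{5/2}$ when $q$ is a square.*

| Method | Value | At $q=10^6$ |
|---|---|---|
| True worst case | $q^{-5/2}$ | $10^{-15}$ |
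| $\mathrm{UB}$, product circuit (ordered, but unsound) | $q^{-5}$ | $10^{-30}$ |
| $\mathrm{UB}$, best global order | $q^{-2}$ | $10^{-12}$ |
| $\mathrm{UB}$, any sound circuit | $\ge q^{-2}/120$ | $>8\cdot10^{-15}$ |
| Algorithm 1, product circuit, $a_i=\frac12$ | $q^{-5/2}$ | $10^{-15}$ |

*Table 1: Probability of fraud for square $q$. All entries follow from Theorems 3, 5 and 6 and Proposition 2.*

The product circuit passes the ordering constraints and greatly understates the risk. Every sound recompilation overstates it by a factor of at least $\sqrt q/120$. Taking Euclidean norms in the original circuit gives the exact answer. With $m$ disjoint rings and $q=4$, Algorithm 1 remains exact and improves on the best global order by a factor of $2^m$.

The same gains apply to parametric interventions. If the edges $X_j\to W_i$ are already in the network, deleting them before compilation leaves (1) unchanged, and the proofs of the lower bounds apply with or without them.

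## 6 Conclusions

We have determined which structural interventions a circuit certifies and the exact loss for the others, and given a single-pass algorithm which requires no ordering constraints. Our results are theoretical, and we have not measured the gains on benchmark networks. We also do not give an efficient method for finding the best admissible exponents. This can require non-Shannon information inequalities: Baber et al. [2014, Theorem 6.2] exhibit a ten-vertex graph whose guessing number is strictly below the best bound given by Shannon's inequalities.

## A Proof of Theorem 1

Two complete subcircuits *diverge* at $t$ if both visit $t$ and choose different children. They then differ on $\mathrm{split}(t)$.

**Lemma 1.** *Two complete subcircuits which differ on a variable $Z$ diverge at some node where $Z$ varies.*

*Proof.* Descend from the root, maintaining a common node at which their rooted parts differ on $Z$. At a $\times$-node, move to the child whose scope contains $Z$. At a $+$-node where they choose the same child, move to that child. The descent cannot end at a leaf, so it ends at a divergence, and $Z$ varies there. ∎

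A *selection* $g$ picks one child of every chance node. A complete subcircuit *follows* $g$ if it makes these choices at the chance nodes it visits. A set is coherent exactly when all its members follow one selection and obey one $f$, because Definition 3 says that the choices and function values they prescribe do not conflict.

Write $\mathrm{UB}^{\mathbf a}_\omega$ for the output of Algorithm 1 under a weighting $\omega$. Put $a_t=a_i$ at $W_i$-nodes and $a_t=1$ at chance nodes.

**Lemma 2.** *For every $\omega$ and $\mathbf a$ there are probability distributions $p_t$ on the children of the intervened nodes with the following property. Let $\pi(\alpha)=\prod p_t(c)^{a_t}$, the product being over the edges $(t,c)$ of $\alpha$ which leave intervened nodes. Then, for every set $T$ of complete subcircuits,*

$$\sum_{\alpha\in T}\omega(\alpha)\le \mathrm{UB}^{\mathbf a}_\omega\cdot\max_g\sum_{\alpha\in T,\ \alpha\text{ follows }g}\pi(\alpha).\tag{2}$$

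*If $\mathbf a=0$, then $\pi\equiv1$.*

*Proof.* Let $u_t$ be the computed value of node $t$. At every $+$-node, define

$$p_t(c)=\big(\omega(t,c)\,u_c/u_t\big)^{1/a_t}$$

if $a_t>0$ and $u_t>0$, and let $p_t$ be uniform otherwise. In all cases $p_t$ is a probability distribution, and $\omega(t,c)u_c\le u_t\,p_t(c)^{a_t}$.

By induction from the leaves, a subcircuit rooted at $t$ has weight at most $u_t\prod p_s(c)^{a_s}$, the product being over its edges $(s,c)$ which leave $+$-nodes.

Now draw $g(t)$ from $p_t$, independently at each chance node. No subcircuit visits a chance node twice, so for complete $\alpha$ the bound reads

$$\omega(\alpha)\le\mathrm{UB}^{\mathbf a}_\omega\,\pi(\alpha)\Pr[\alpha\text{ follows }g].$$

Sum over $T$ and bound the expectation by the maximum. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\mathbf a=0$ to the set $T$ of complete subcircuits obeying $f$. Those which also follow $g$ form a coherent set, so $\kappa$ is at most the largest size of such a set.

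Conversely, let the members of $S$ follow $g$ and obey $f$. Give weight 0 to the edges from chance nodes which $g$ does not select, and weight 1 to all other edges. Every node has value 1, so $\mathrm{UB}_\omega=1$. Every member of $S$ has weight 1, so $\mathrm{OPT}_\omega\ge|S|$. ∎

**Realizing the extremal weighting.** Delete the branches not selected by $g$. Make all variables independent and uniform, and let a new decision rule accept exactly the instantiations of the remaining circuit. After its parameter leaves are replaced by those of the new network, this circuit serves as the accepting branch of a representing circuit whose root splits on the new prediction.

Take acceptance as the evidence, and let $M$ be the number of instantiations of $\mathbf V\setminus\mathbf W$. Then $\mathrm{UB}=1/M$, whereas $\mathrm{IntRob}\ge|S|/M$.

## B Proof of Proposition 1

Suppose that $\alpha\ne\beta$ are coherent. They diverge at some $W$-node $t$ with $W\in\mathbf W$, taking values $w\ne w'$. Let $\mathbf u$ be the value of the parents of $W$ in $\alpha$.

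Form $\gamma$ from $\alpha$ by replacing its part rooted at $t$ with that of $\beta$. No parent of $W$ varies at $t$, so $\gamma$ has parent value $\mathbf u$ and $W=w'$. Its term therefore contains $\theta_{w'|\mathbf u}$.

This parameter is absent from the term of $\alpha$, so it lies in the part taken from $\beta$. Hence $\beta$ also has parent value $\mathbf u$. This contradicts the second condition of coherence, and Theorem 1 applies. ∎

## C Proof of Theorem 2

A coherent pair is a witness of unsoundness which can be checked in polynomial time, so the problem is in coNP.

For hardness, take a 3-CNF formula with variables $S_1,\dots,S_n$ and $m\ge2$ clauses, arranged cyclically. The network has a fair root bit $S_j$ for each variable, and fair root bits $W_o,X_o$ for each literal occurrence $o$. If $o$ is an occurrence of $S_j$, add a child $Y_o$ of $S_j,W_o,X_o$. It equals $\mathbb 1[W_o=X_o]$ when the literal is true, and 1 otherwise.

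The evidence is that all $Y_o=1$. The $W_o$ are intervenable, and $C(W_o)$ consists of the $X_{o'}$ with $o'$ in the preceding clause.

The circuit is a product of $S_j$-nodes. Each branch of the $S_j$-node multiplies one decision tree for each occurrence $o$ of $S_j$. This tree reads $W_o,X_o,Y_o$ if the literal is true on that branch, and $X_o,W_o,Y_o$ otherwise. The circuit is a tree of linear size, represents the network, and is ordered.

**A coherent pair yields a satisfying assignment.** The two subcircuits agree on all $S_j$, since both visit these chance nodes. They diverge only at intervened nodes, so they differ on some $W_o$. They must then differ on some $X_{o'}$ in the preceding clause.

By Lemma 1 they diverge at an intervened node where $X_{o'}$ varies. Such a node is the $W_{o'}$-node of a tree for a true literal. So $o'$ is true, and the pair differs on $W_{o'}$. Repeating the argument around the cycle finds a true literal in every clause.

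**A satisfying assignment yields $\mathrm{IntRob}>\mathrm{UB}$.** Let $N(\mathbf s)$ count the true occurrences under an assignment $\mathbf s$. Direct evaluation gives $\mathrm{UB}=\mathbb E[2^{-N(\mathbf S)}]$.

Choose an occurrence $o_c$ in each clause $c$ which is true under the satisfying assignment. Intervene by $W_{o_c}:=X_{o_{c-1}}$, and set the other $W_o$ to 0. Given $\mathbf S=\mathbf s$, the evidence consists of $N(\mathbf s)$ homogeneous linear equations over $\mathbb F_2$ in the bits $X_o$, so it has probability at least $2^{-N(\mathbf s)}$. Under the satisfying assignment, the $m$ equations $X_{o_c}=X_{o_{c-1}}$ are all present and linearly dependent, so the inequality is strict.

Thus an unsatisfiable formula gives a sound circuit, and a satisfiable one gives $\mathrm{IntRob}>\mathrm{UB}$. This proves both hardness claims. ∎

## D Proof of Theorem 3

Let $S$ be coherent. By Lemma 1, if two members differ on $Z$, then they differ on some $W\in\mathbf W$ such that $Z$ varies at a $W$-node. In particular, members of $S$ are determined by their values on $\mathbf W$.

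Suppose that two members agree on all in-neighbours of $W'$. The same observation shows that they agree on each $Z\in C(W')$, and hence on $W'$. The values of $S$ on $\mathbf W$ therefore form an $L$-code of size $|S|$, and Theorem 1 gives the bound.

In the product circuit of $\mathcal H(L,\mathbf q)$, only $W_i,X_i,Y_i$ can vary at the $W_i$-node, so the leak graph is contained in $L$. Each child of that node has value $1/q_i$, which gives

$$\mathrm{UB}^{\mathbf a}=\prod_i q_i^{a_i-1}.\tag{3}$$

Under an intervention $f$, the evidence holds for exactly those $\mathbf x$ in which every $x_i$ equals $f_{W_i}$ applied to the values at the in-neighbours of $i$. This set is an $L$-code if it is nonempty, and every $L$-code is contained in such a set. Hence

$$\mathrm{IntRob}=\mathrm{fix}(L;\mathbf q)\Big/\prod_i q_i.\tag{4}$$

Taking $\mathbf a=0$ in (3) completes the proof. ∎

## E Proof of Theorem 4

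The network has $m$ blocks. Each consists of independent fair bits $X_i,W_i$ for $i\in\mathbb Z_3$, with $C(W_i)=\{X_i\}$. The rule accepts if every block satisfies

$$x_0\oplus x_1\oplus x_2=0,\qquad w_i=x_{i+1}\quad(i\in\mathbb Z_3).$$

The evidence is acceptance. There are $4^m$ accepted instantiations, each of weight $8^{-m}$.

**A sound and exact circuit.** Split on $\hat Y$ at the root. The accepting branch multiplies one tree for each block. This tree splits on $W_0$ and $W_1$, which determine the other four bits. The rejecting branch is a decision diagram of constant width which reads the blocks in turn, with the $X_i$ before the $W_i$ in each. The total size is $O(m)$.

A coherent pair lies within one branch. The rejecting branch has none, by Corollary 1 and Theorem 1.

Two accepted instantiations differ in some block, where their $X$-vectors are distinct and have even parity. These vectors agree in exactly one position $i$. The instantiations therefore agree on $X_i$ and differ on $W_i=X_{i+1}$, so they are not coherent.

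The circuit is thus sound. It returns $8^{-m}$, which is attained by setting every $W_i$ to 0.

**Ordered circuits.** Take any ordered representing circuit. Delete its nodes of value zero and everything which becomes unreachable, and contract $+$-nodes with one child. The result is ordered and has the same value, and its complete subcircuits are exactly the accepted instantiations.

Consider a remaining $W_i$-node of some block. Changing a complete subcircuit below this node, so that it takes the other child, changes $W_i=X_{i+1}$ and preserves $X_i$. By parity it also changes $X_{i+2}$. So exactly $X_{i+1}$ and $X_{i+2}$, among the $X$-variables of the block, vary at this node.

Suppose that a complete subcircuit visits two intervened nodes of the same block. Their pairs of varying $X$-variables intersect. Since children of $\times$-nodes have disjoint scopes, one node lies below the other in the subcircuit. The pairs are then nested, hence equal, and both nodes are labelled by the same $W_i$. This is impossible, because a binary variable is constant in each child of a node which splits it.

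Each complete subcircuit therefore visits at most $m$ intervened nodes. Replacing each maximum by the average of its two arguments gives

$$\mathrm{UB}\ge4^m\cdot8^{-m}\cdot2^{-m}=2^m\,\mathrm{IntRob}.\qquad∎$$

## F Proof of Theorem 5

If $\mathbf a$ is not admissible, (3) and (4) give a hat network with $\mathrm{UB}^{\mathbf a}<\mathrm{IntRob}$.

Now let $\mathbf a$ be admissible. By Lemma 2, it suffices to show that every coherent set $S$ satisfies

$$s:=\sum_{\alpha\in S}\pi(\alpha)\le1.$$

We will partition $S^n$ into polynomially many classes and turn each class into an $L$-code.

For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_n)\in S^n$ and an intervened node $t$, let $x_t(\boldsymbol\alpha)$ be the word listing the children chosen at $t$ by those $\alpha_j$ which visit $t$, in increasing order of $j$. Let $x_i(\boldsymbol\alpha)$ be the tuple of these words over all $W_i$-nodes.

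**Lemma 3.** *Let $\boldsymbol\alpha,\boldsymbol\beta\in S^n$, and let $U$ be a set of nodes closed under taking ancestors. Suppose that at each intervened node $t\in U$, either $x_t(\boldsymbol\alpha)=x_t(\boldsymbol\beta)$, or $\alpha_j$ and $\beta_j$ agree on $\mathrm{split}(t)$ for every $j$. Then, for every $j$, the subcircuits $\alpha_j$ and $\beta_j$ visit the same nodes of $U$ and choose the same children there.*

*Proof.* Process $U$ with parents before children. Whether a subcircuit visits $t$ is determined by its behaviour at the parents of $t$. By induction, the same set $J$ of indices visits $t$ in both tuples.

At a chance node, the choices agree by coherence. At an intervened node with equal words they agree because, in both tuples, the $r$-th letter is the choice of the $r$-th index of $J$. In the remaining case they agree because the value of $\mathrm{split}(t)$ determines the child. ∎

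**Lemma 4.** *The map $\boldsymbol\alpha\mapsto(x_1(\boldsymbol\alpha),\dots,x_k(\boldsymbol\alpha))$ is injective, and its image is an $L$-code.*

*Proof.* Injectivity is Lemma 3 with $U$ the set of all nodes.

Suppose that $x_h(\boldsymbol\alpha)=x_h(\boldsymbol\beta)$ for every in-neighbour $h$ of $i$. For $Z\in C(W_i)$, let $U$ be the set of nodes where $Z$ varies. It is closed under taking ancestors, and its intervened nodes are labelled by in-neighbours of $W_i$. By Lemma 3, no pair $\alpha_j,\beta_j$ diverges in $U$, so by Lemma 1 each pair agrees on $Z$. As this holds for all $Z\in C(W_i)$, coherence shows that each pair agrees on $W_i$.

Next let $U$ consist of the $W_i$-nodes and their ancestors. The variable $W_i$ varies throughout $U$, so each intervened node in $U$ is labelled by $W_i$ or by an in-neighbour. Lemma 3 applies again and gives $x_i(\boldsymbol\alpha)=x_i(\boldsymbol\beta)$. ∎

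The *type* of $\boldsymbol\alpha$ records, for every edge $(t,c)$ leaving an intervened node, the number $n_{t,c}$ of its components which use that edge. There are at most $(n+1)^E$ types, where $E$ is the number of edges of the circuit.

Fix a type. Let $A_t$ be the set of words containing each child $c$ of $t$ exactly $n_{t,c}$ times. Let $A_i$ be the product of the $A_t$ over all $W_i$-nodes, which is a singleton if there are none. By Lemma 4 and admissibility, the number of tuples of this type is at most

$$\mathrm{fix}(L;|A_1|,\dots,|A_k|)\le\prod_i|A_i|^{a_i}.$$

The quantity $|A_t|\prod_cp_t(c)^{n_{t,c}}$ is the probability that independent draws from $p_t$ form a word in $A_t$, so it is at most 1. Every tuple of this type therefore satisfies

$$\prod_{j=1}^n\pi(\alpha_j)=\prod_t\Big(\prod_cp_t(c)^{n_{t,c}}\Big)^{a_t}\le\prod_i|A_i|^{-a_i}.$$

Each type thus contributes at most 1 to the expansion of $s^n$. Hence $s^n\le(n+1)^E$ for every $n$, which forces $s\le1$. ∎

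## G Proofs of Theorem 6 and Proposition 2

### Optimal exponents

For an $L$-code $K$ with alphabet sizes $\mathbf r$, put

$$h_K(\mathbf a)=\sum_ia_i\log r_i-\log|K|.$$

The product of two $L$-codes is an $L$-code over the product alphabets, and its function $h$ is the sum of theirs.

Let $\Delta=\{\mathbf a\ge0:\sum_ia_i=\mathrm{gn}(L)\}$, and suppose that no member of $\Delta$ is admissible. By compactness there are finitely many codes $K_j$ with $\max_{\mathbf a\in\Delta}\min_jh_{K_j}(\mathbf a)<0$. By the minimax theorem, some convex combination of the $h_{K_j}$ is negative throughout $\Delta$, and we may take its coefficients to be rational. Clearing denominators and taking products gives a single code $K$ with $h_K<0$ on $\Delta$.

Let $r_i$ be its largest alphabet size. Evaluating $h_K$ at the $i$-th vertex of $\Delta$ gives $|K|>r_i^{\mathrm{gn}(L)}$, so in particular $r_i\ge2$. But $K$ is also a code with all alphabets of size $r_i$, which contradicts the definition of $\mathrm{gn}(L)$.

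So some $\mathbf a\in\Delta$ is admissible, and (3) gives $\mathrm{UB}^{\mathbf a}=q^{\mathrm{gn}(L)-k}$. The quantity $\log_q\mathrm{fix}(L;q,\dots,q)$ converges to its supremum as $q\to\infty$ [Baber et al., 2014, Theorem 3.4 and the remark following it]. Together with (4), this proves part 1.

### Global orders

Suppose that a circuit follows a global order, and let $I$ be the set of $i$ such that $W_i$ precedes $X_i$. If $j\to i$ and $i\in I$, then $X_j$ precedes $W_i$ and hence $X_i$. So $I$ induces an acyclic subgraph.

Enlarge each context to all the $X_j$ preceding $W_i$. The circuit is still sound, by Corollary 1. Under the enlarged contexts every $W_i$ with $i\notin I$ can copy $X_i$, while the others play constants. Thus $\mathrm{UB}\ge q^{-|I|}\ge q^{-\mu(L)}$.

For equality, take a largest acyclic set $I$. Use the decision tree which reads first the $X_j$ with $j\notin I$, then the pairs $W_i,X_i$ for $i\in I$ in topological order, then the other $W_j$, and finally the $Y_j$. It follows a global order and evaluates to $q^{-|I|}$. This proves part 2.

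### Sound circuits

Call $K\subseteq[q]^k$ *separated* if, for any two distinct words in $K$, there is an $i$ at which they differ and on whose in-neighbours they agree.

**Lemma 5.** *If $K$ is separated and its words agree outside a set $U$ of coordinates, then $|K|\le|U|!\,q^{\mu(L[U])}$.*

*Proof.* We use induction on $|U|$, and may assume that $|K|\ge2$. Fix $\mathbf x\in K$. For $i\in U$, let $K_i$ consist of the words of $K$ which agree with $\mathbf x$ on the in-neighbours of $i$. These sets cover $K$.

Divide $K_i$ into at most $q$ classes according to coordinate $i$. The words in a class agree outside the set $U_i$ obtained from $U$ by removing $i$ and its in-neighbours. Adding $i$ to an acyclic subset of $U_i$ keeps it acyclic, so $\mu(L[U_i])\le\mu(L[U])-1$. By induction,

$$|K|\le|U|\cdot q\cdot(|U|-1)!\,q^{\mu(L[U])-1}.\qquad∎$$

Take a sound circuit representing the hat network. Let $T$ consist of the $q^k$ complete subcircuits with $\mathbf w=\mathbf x$ and all $Y_i=1$. Each has network weight $q^{-k}$.

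Two distinct members of $T$ which follow the same selection satisfy the first condition of coherence. By Theorem 1 they must violate the second. The vectors $\mathbf x$ of the members following any one selection are therefore separated. Lemmas 2 and 5 give

$$1=\sum_{\alpha\in T}\omega(\alpha)\le\mathrm{UB}\cdot k!\,q^{\mu(L)},$$

which proves part 3. ∎

### The pentagon

Draw a uniform word from a code $K$, and write $H(\cdot)$ for the entropy of a set of its coordinates. Each coordinate is determined by its two neighbours, so subadditivity and submodularity give

$$\begin{aligned}
\sum_{i=1}^5H(i)&\ge H(123)+H(234)+H(5)\\
&\ge H(1234)+H(23)+H(5)\\
&\ge H(1234)+H(235)=2\log|K|.
\end{aligned}$$

Since $H(i)\le\log r_i$, the vector $(\frac12,\dots,\frac12)$ is admissible.

For $q=r^2$, put an arbitrary symbol of $[r]$ on each of the five sides, and give each vertex the pair of symbols on its incident sides. This is a code of size $r^5=q^{5/2}$. ∎
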